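# Two-phase propensity score weighting under latent self-selection with unknown measurement error

Claude

*Autonomous unpublished manuscript*

**Abstract.** People often decide whether to answer a survey on the basis of a trait that the survey measures only with error. Chen and Kim (2014) proposed contacting the respondents a second time, and obtained the large-sample behavior of a propensity score estimator when response depends on the reported answers. We extend their result to response that depends on the latent trait, where their estimator is inconsistent. A new set of weights gives root-$n$ consistent, asymptotically normal estimators when the latent distribution and the error distributions are all unknown. We then construct a regression estimator that attains the semiparametric efficiency bound in the model of Chen and Kim and, under a completeness condition, in the latent model. No smoothness assumption is needed, and the gain in efficiency can be arbitrarily large. We also show that no polynomial rate is possible in the latent model if the logistic form is replaced by finite-order smoothness.

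## 1. Introduction

When few of the sampled units take part in a survey, those who do may differ from the rest on the very items under study. Leverage-saliency theory attributes this partly to interest in the survey topic [Groves, Singer and Corning (2000)]. Interest is not observed, and a respondent's answers measure it imperfectly.

Most corrections for nonignorable nonresponse let response depend on a study variable that is recorded without error. D'Haultfœuille (2010) and Wang, Shao and Kim (2014) obtained identification from an instrument. Ai, Linton and Zhang (2020) and Morikawa and Kim (2021) gave efficient estimators for a single phase of response. Alho (1990), Kim and Im (2014) and Miao et al. (2021) used callbacks to nonrespondents. Lee, Morikawa and Kim (2026) considered data integration, and Wang, Liu and Luo (2026) considered two successive outcomes.

Another line of work treats error-prone covariates. Huang and Wang (2001) corrected logistic regression without specifying the error distribution. McCaffrey, Lockwood and Setodji (2013) constructed weights that are unbiased for the inverse propensity under a given error model. Wen and Yan (2024) corrected balancing weights by using replicates. In these papers a proxy is recorded for both of the groups being compared. Guo et al. (2026) obtained root-$n$ estimators in proxy models under rate conditions on estimated nuisance functions.

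Chen and Kim (2014), motivated by the 2012 Iowa Caucus Survey, proposed a design that needs no answer from any nonrespondent. The respondents are surveyed again, and the two response probabilities are assumed logistic with common slopes. The authors begin with a model in which response depends on latent interest, and then replace interest by the reported answer. Their main result gives the consistency and asymptotic variance of a calibration estimator in this surrogate model.

In this paper we strengthen that result in two ways.

1. We establish root-$n$ inference under the latent model itself, with unknown error distributions (Theorems 3.1 and 3.2). The corrections cited above do not cover this case. Nonrespondents have no proxy, the replicate is itself nonignorably missing, and the variable being weighted is one of the proxies.
2. We attain the semiparametric efficiency bound in the surrogate model and, under completeness, in the latent model (Theorem 4.1). The optimal estimators of Chen and Kim are optimal only within finite-dimensional regression classes.

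Several ingredients are borrowed. That independent additive error only rescales an exponential weight is used by Huang and Wang (2001) and by McCaffrey, Lockwood and Setodji (2013). Identity (3.3) below is the identity of Kotlarski (1967), in the conditional-mean form of Schennach (2004). The efficiency argument follows the theory of sequential moment restrictions [Chamberlain (1992); Ai and Chen (2012)], and the regularization follows Carrasco and Florens (2000). To our knowledge, the weights (3.1), the resulting identification theorem and the efficient estimators for this design are new.

## 2. Basic setup

Let $A$ be a sample of $n$ independent and identically distributed units, with $X\in\mathbb R^p$ observed throughout $A$. The first survey records $Y_1$ on the respondent set $A_1$, whose indicator is $\delta_1$. The second survey is sent to $A_1$ and records $Y_2$ on $A_2\subset A_1$, whose indicator is $\delta_2$. Put
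$$R=\delta_1\delta_2,\qquad D=\delta_1(1-\delta_2),$$
so that $R$ marks complete cases and $D$ marks dropouts. We write $O$ for the observed record of a unit, $P_n$ for the average over $A$, and $\Lambda(x)=1/(1+e^{-x})$.

We estimate $\theta=E\{g(X,Y_1)\}$ for a known $g$ of at most polynomial growth. This includes $\theta_1=E(Y_1)$ and the distribution function of $Y_1$ at a point. We also consider $\theta_2=E(Y_2)$.

**Model S (surrogate).** The law $H$ of $T=(X,Y_1,Y_2)$ is unknown. The response probabilities $\pi_1=\operatorname{pr}(\delta_1=1\mid T)$ and $\pi_2=\operatorname{pr}(\delta_2=1\mid T,\delta_1=1)$ are
$$\pi_t=\Lambda(\alpha_t+\beta'X+\gamma Y_t),\qquad t=1,2.$$
This is the model analyzed by Chen and Kim.

**Model L (latent).** The law $H$ of $T=(X,Y_1,Z)$ is unknown, and $Z$ is never observed. The second answer is $Y_2=Z+U$, where $U$ is independent of $T$ and has unknown law $F$. Given $(T,U)$, the response probabilities are
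$$\pi_t=\Lambda(\alpha_t+\beta'X+\gamma Z),\qquad t=1,2.$$
The function $\kappa(s)=\log E(e^{sU})$ is finite near the segment joining $0$ and $-2\gamma$.

**Model L$_0$.** Model L holds and $E(Y_1\mid X,Z)=Z$.

Model L imposes no measurement model on $Y_1$, which may be categorical. Model L$_0$ allows the first error to be skewed and heteroscedastic. In both, $E(U)$ is free, so the mean may drift between the surveys. The normal measurement error model in Remark 3.2 of Chen and Kim is a special case of L$_0$.

Let $h_t=(1,X',Y_t)'$ and $\phi=(a,\beta',\gamma)'$, and define
$$q_t=\exp(-\phi'h_t),\qquad q=q_2,\qquad \rho_2=Rq-D.$$
The true intercept is $a=\alpha_2$ under S and $a=\alpha_2+\kappa(-\gamma)$ under L. Functions written without an argument are evaluated at the true parameter.

The calibration equation of Chen and Kim is $P_n\{h_1\rho_2(\phi)\}=0$. We let $\hat\phi$ minimize the norm of its left side over a compact set $\Phi$ that contains the true $\phi$ in its interior. We use the following conditions.

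**(C1)** $E(R\|h_1\|\sup_\Phi q)<\infty$ and, for some $\epsilon>0$,
$$E\big[(1+q^8)\exp\{\epsilon(\|X\|+|Y_1|+|Y_2|)\}\big]<\infty .$$
Under S, this display also holds with $q_1$ in place of $q$.

**(C2)** The true $\phi$ is the only zero of $E\{h_1\rho_2(\cdot)\}$ in $\Phi$, and $J=E(Rq\,h_1h_2')$ is nonsingular.

A quantity is *identified* if it has the same value under all specifications of the model, with $\phi\in\Phi$, that give the same law of $O$.

Put $c=\exp(\alpha_2-\alpha_1)$. Under S, we have $\rho_2=\delta_1(\delta_2/\pi_2-1)$, and the first-phase weight is
$$W=\delta_1(1+cq_1)=\delta_1/\pi_1. \tag{2.1}$$
Thus $E(\rho_2\mid T)=0$ and $E(W\mid T)=1$ under S.

## 3. Main results

Under L, the weight (2.1) shares its measurement error with the variable it multiplies. We therefore use a weight that does not involve $Y_1$:
$$W=\delta_1+cD+dRq^2,\qquad d=c\,\omega,\qquad \omega=\exp\{2\kappa(-\gamma)-\kappa(-2\gamma)\}. \tag{3.1}$$
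Every dropout receives the same weight $1+c$, and a complete case receives $1+dq^2$. By Jensen's inequality $\omega\le1$, with equality only when $\gamma U$ is constant. Define
$$\Delta(s)=\frac{E\{Rq^s(Y_2-Y_1)\}}{E(Rq^s)}\quad(0\le s\le2),\qquad r(X)=\frac{E(Rq^2\mid X)}{E(D\mid X)}.$$

**Theorem 3.1.** *Suppose that model L and (C1) hold.*

*(i) $E(\rho_2\mid T)=0$ and $E(W\mid T)=1$. Hence $\theta=E(Wg)$.*

*(ii) Under L$_0$,*
$$\log\omega=\gamma\int_0^1\{\Delta(s+1)-\Delta(s)\}\,ds,\qquad \theta_2=\theta_1+\Delta(0). \tag{3.2}$$
*If also $(X,Z)$ has a nonsingular covariance matrix, then (C2) holds automatically, and $\theta_2$ and the law of $(X,Y_1)$ are identified. No covariate is needed.*

*(iii) Assume (C2), but not L$_0$. If $r(X)$ is not constant, the law of $(X,Y_1)$ is identified. If $r(X)$ is a constant $r$ and $\omega<1$, then $\theta$ is identified if and only if $E\{(Rq^2-rD)g\}=0$.*

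*Proof.* (i) Let $o_t=(1-\pi_t)/\pi_t$, so that $o_1=co_2$. Given $T$, the response indicators are independent of $U$, and
$$E(q\mid T)=o_2,\quad E(q^2\mid T)=o_2^2/\omega,\quad E(R\mid T)=\pi_1\pi_2,\quad E(D\mid T)=\pi_1\pi_2o_2 .$$
Therefore $E(\rho_2\mid T)=0$, and
$$E(cD+dRq^2\mid T)=c\,\pi_1\pi_2o_2(1+o_2)=\pi_1o_1=1-\pi_1 .$$

(ii) Write $Y_2-Y_1=U-(Y_1-Z)$. The term $Y_1-Z$ contributes nothing to the numerator of $\Delta(s)$, because it has mean zero given $(X,Z,U,R)$. Cancelling the common factor $E[\pi_1\pi_2\exp\{-s(a+\beta'X+\gamma Z)\}]$ leaves
$$\Delta(s)=\frac{E(Ue^{-s\gamma U})}{E(e^{-s\gamma U})}=\kappa'(-s\gamma). \tag{3.3}$$
Integration gives the first equation in (3.2), and $\Delta(0)=E(U)$ gives the second.

To verify (C2), let $h_0=(1,X',Z)'$ and take $\tilde\phi\in\Phi$. Let $v$ be $\tilde\phi-\phi$ with $\kappa(-\tilde\gamma)-\kappa(-\gamma)$ subtracted from its first coordinate. This is finite by (C1). Conditioning on $(X,Z)$ gives
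$$E\{h_1\rho_2(\tilde\phi)\}=E\{\pi_1\pi_2o_2\,h_0(e^{-v'h_0}-1)\}.$$
Multiply by $v'$. Since $x(e^{-x}-1)<0$ for $x\neq0$, a zero requires $v'h_0=0$ almost surely. Then $v=0$, and so $\tilde\phi=\phi$.

The same conditioning gives $J=E[\pi_1\pi_2o_2\,h_0\{1,X',Z+\kappa'(-\gamma)\}]$. This is the positive definite matrix $E(\pi_1\pi_2o_2h_0h_0')$ times a unit triangular matrix, so (C2) holds. Now $\phi$ is identified, $\omega$ follows from (3.2), and $E(W)=1$ gives
$$c=\operatorname{pr}(\delta_1=0)/E(D+\omega Rq^2). \tag{3.4}$$

(iii) By (i) and (C2), $\phi$ is identified and
$$\operatorname{pr}(\delta_1=0\mid X)=E(D\mid X)\{c+d\,r(X)\}.$$
If $r(X)$ is not constant, this determines $c$ and $d$, and hence $W$. If it is constant, $c+dr$ is identified and
$$\theta=E(\delta_1g)+(c+dr)E(Dg)+d\,E\{(Rq^2-rD)g\}. \tag{3.5}$$
This proves sufficiency.

For necessity, let $\nu$ be the subprobability law of $(X,Y_1,Y_2)$ on $\{R=1\}$, and put $c^*=(c+dr)/(1+r)$. Consider the specification with $Z=Y_2$, $U=0$, population law $(1+c^*q)(1+q)\nu$, and nonresponse odds $c^*q$ and $q$ in the two phases. Its complete cases, dropouts and nonrespondents have laws $\nu$, $q\nu$ and $c^*q(1+q)\nu$.

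The second of these has the correct $(X,Y_1)$ margin because $E(\rho_2\mid X,Y_1)=0$. The third has the correct $X$ margin because $c^*(1+r)=c+dr$. The total mass is therefore one, and the law of $O$ is unchanged. In this specification $d$ is replaced by $c^*$, which exceeds $d$ since $\omega<1$. By (3.5), $\theta$ changes unless $E\{(Rq^2-rD)g\}=0$. ∎

We now define the estimators. Let $\eta=(\phi',c)'$ under S and $\eta=(\phi',c,d)'$ under L and L$_0$. Put $\rho_1=W-1$, with $W$ given by (2.1) or (3.1), respectively. After computing $\hat\phi$, proceed as follows.

- **Under S,** solve $P_n\rho_1=0$ for $c$, as Chen and Kim do.
- **Under L$_0$,** compute $\hat\omega$ and $\hat c$ from (3.2) and (3.4), replacing $E$ by $P_n$ and $\phi$ by $\hat\phi$. Put $\hat d=\hat c\hat\omega$.
- **Under L,** solve the two linear equations $P_n\{b(X)\rho_1\}=0$ for $(c,d)$, where $b=(1,b_1)'$ satisfies the next condition.

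**(C3)** The function $b_1$ has at most polynomial growth, and $E\{b(X)(D,Rq^2)\}$ is nonsingular.

The determinant in (C3) is $\{E(D)\}^2\operatorname{cov}\{b_1(X),r(X)\mid D=1\}$. A suitable $b_1$ therefore exists exactly when $r(X)$ is not constant.

In all three cases the estimator of $\theta$ is
$$\hat\theta=P_nG(\hat\eta),\qquad G=Wg(X,Y_1).$$
For $\theta_2$, we take $G=W\delta_2(1+q)Y_2$ under S, and $\hat\theta_2=\hat\theta_1+\hat\Delta(0)$ under L$_0$.

The influence functions are as follows. Under S and L, put $u=(h_1'\rho_2,\,b'\rho_1)'$, with $b=1$ under S, and let
$$\psi_\eta=-\{E(\partial u/\partial\eta')\}^{-1}u .$$
Under L$_0$, let $\psi_\eta=(\psi_\phi',\psi_c,\psi_d)'$. Here $\psi_\phi=J^{-1}h_1\rho_2$, its last coordinate is denoted by $\psi_\gamma$, and
$$\begin{aligned}
\chi_s&=Rq^s\{Y_2-Y_1-\Delta(s)\}/E(Rq^s),\\
\psi_{\log\omega}&=\gamma\int_0^1(\chi_{s+1}-\chi_s)\,ds+2\{\Delta(2)-\Delta(1)\}\psi_\gamma,\\
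\psi_c&=-\frac{\rho_1+dE(Rq^2)\psi_{\log\omega}-2dE(Rq^2h_2')\psi_\phi}{E(D+\omega Rq^2)},\\
\psi_d&=\omega\psi_c+d\,\psi_{\log\omega}.
\end{aligned}$$
In each model, set
$$\psi=G-E(G)+E(\partial G/\partial\eta')\psi_\eta .$$
For $\hat\theta_2$ under L$_0$, add $\chi_0$ to the function $\psi$ of $\hat\theta_1$.

**Theorem 3.2.** *Assume (C1) and (C2), and also (C3) for the model L estimator. Under each of the three models, the corresponding estimators satisfy*
$$\hat\eta-\eta=P_n\psi_\eta+O_p(n^{-1}),\qquad \hat\theta-\theta=P_n\psi+O_p(n^{-1}).$$
*The plug-in versions of the influence functions satisfy*
$$P_n\|\hat\psi_\eta-\psi_\eta\|^2+P_n(\hat\psi-\psi)^2=O_p(n^{-1}).$$
*Hence $\sqrt n(\hat\theta-\theta)$ converges in distribution to $N(0,E\psi^2)$, and $P_n\hat\psi^2$ is consistent for $E\psi^2$. The same holds for $\hat\theta_2$ under S and L$_0$.*

The proof is in Supplement A. The case of model S is the result of Chen and Kim for independent sampling. The other two cases are new.

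**Remark 3.1.** Under L$_0$, identification requires only that the coefficient of $Z$ be common to the two phases. If $X$ has coefficient $\beta_1$ in the first phase, the proofs of Theorem 3.1(i), (3.2) and (C2) hold with $c$ replaced by $\exp\{\alpha_2-\alpha_1+(\beta-\beta_1)'X\}$. By the monotonicity argument used for (C2), the coefficients in this exponent are the unique solution of $E\{(1,X')'\rho_1\}=0$.

**Remark 3.2.** Suppose that $A$ is drawn with replacement, with a bounded design weight $w(X)$. The sampled units then follow the same model with a different $H$. The population mean is $E(wg)/E(w)$ under their law, so Theorem 3.2 and the delta method apply.

## 4. Use of population auxiliary information

Let $m(X)$ be a vector of at most polynomial growth whose mean is known to be zero. An example is $X$ minus its known population mean, and $m$ may also be absent. In all three models we have, in addition,
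$$E(\rho_1\mid X)=0,\qquad E(\rho_2\mid X,Y_1)=0 .$$
We use all of these restrictions in one regression estimator.

Choose functions $e_{1j}(x)$ and $e_{2j}(x,y_1)$ with $\sum_j(\sup e_{1j}^2+\sup e_{2j}^2)<\infty$. We require each family to span a dense subspace of $L^2(\mu)$ for every finite Borel measure $\mu$ on its domain. For example, apply $\Lambda$ to each coordinate, list the monomials in the transformed coordinates, and divide the $j$th by $j$.

Call the components of $m$ and the products $e_{1j}\rho_1(\eta)$ and $e_{2j}\rho_2(\eta)$ the *controls*, and list them in any fixed order. Let $k(\eta)$ be the vector of the first $K$ controls. For $\lambda>0$, define
$$\hat\xi=k(\hat\eta)+P_n\{\partial k(\hat\eta)/\partial\eta'\}\hat\psi_\eta,\qquad \hat B=(P_n\hat\xi\hat\xi'+\lambda I)^{-1}P_n\hat\xi\hat\psi,$$
and
$$\hat\theta_{\rm opt}=\hat\theta-\hat B'P_nk(\hat\eta),\qquad \hat V=P_n(\hat\psi-\hat B'\hat\xi)^2. \tag{4.1}$$
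The computation is a single ridge regression.

For a linear combination $f$ of controls, put $\xi(f)=f+E(\partial f/\partial\eta')\psi_\eta$. Let $\mathcal N$ be the closure in $L^2$ of the set of all $\xi(f)$, and let $\Pi$ be the orthogonal projection onto $\mathcal N$. Define
$$\psi^*=\psi-\Pi\psi,\qquad V^*=E(\psi^{*2}).$$
Efficiency in model L requires one more condition at the true distribution.

**(C4)** We have $\gamma\neq0$, and $F$ is not concentrated on two points. Moreover, if a function $C(X,Y_1,Y_2)$ satisfies $E(|C|\mid T)<\infty$ and $E(C\mid T)=0$ almost surely, then $C=0$ almost surely.

The last requirement holds, for example, when $U$ is nondegenerate normal and $Z$ has a conditional density given $(X,Y_1)$. This is the completeness of the normal location family. The estimator uses no knowledge of $F$.

**Theorem 4.1.** *Assume the conditions of Theorem 3.2. Let $K\to\infty$ at any rate, $\lambda\to0$ and $n\lambda^3\to\infty$.*

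*(i) Under each of the three models,*
$$\hat\theta_{\rm opt}-\theta=P_n\psi^*+o_p(n^{-1/2}),$$
*and $\hat V$ converges in probability to $V^*\le E\psi^2$.*

*(ii) Under S, and under L with (C4), $\hat\theta_{\rm opt}$ is regular and $V^*$ is the semiparametric efficiency bound. Here $H$ is restricted only by $E\{m(X)\}=0$, and $F$ is unrestricted. That is, the limiting law of $\sqrt n(\tilde\theta-\theta)$ for any regular estimator $\tilde\theta$ is the convolution of $N(0,V^*)$ with a probability distribution.*

*Part (i) also holds for $\theta_2$ under S and L$_0$, and part (ii) holds for $\theta_2$ under S.*

Part (i) is proved in Supplement A and part (ii) in Supplement B.

**Remark 4.1.** The regression and design-optimal estimators of Chen and Kim subtract from $\hat\theta$ a linear combination of unbiased estimating functions evaluated at $\hat\eta$. They are therefore regular, by (B.1) below. Given the same auxiliary information, none has a smaller asymptotic variance than (4.1).

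## 5. Analytical study

### 5.1. Bias of the surrogate weights

**Proposition 5.1.** *Suppose that L$_0$ holds with $Y_1=Z+U_1$, where $U_1$ is independent of $(X,Z)$ and has cumulant generating function $\kappa_1$. Assume (C1), for both $q_1$ and $q_2$, and (C2). Then the estimator of $\theta_1$ based on (2.1) converges in probability to*
$$\theta_1+\operatorname{pr}(\delta_1=0)\,\kappa_1'(-\gamma).$$
*It is inconsistent whenever $\gamma\neq0$ and $U_1$ is nondegenerate.*

*Proof.* By Theorem 3.2, $\hat\phi$ is consistent. For a constant $C>0$,
$$E(\delta_1q_1\mid X,Z)=C(1-\pi_1),\qquad E(\delta_1q_1Y_1\mid X,Z)=C(1-\pi_1)\{Z+\kappa_1'(-\gamma)\}.$$
Since the weights are calibrated to average one, $\hat c$ converges to $1/C$. Adding $E(\delta_1Y_1)=E(\pi_1Z)$ gives the stated limit. Finally, $\kappa_1'(0)=0$, and $\kappa_1'$ is strictly increasing when $U_1$ is nondegenerate. ∎

Wen and Yan (2024) obtained an analogous formula for covariate imbalance. For normal errors with variance $\sigma_1^2$, the bias is $-\gamma\sigma_1^2\operatorname{pr}(\delta_1=0)$. Simulation model (M5) of Chen and Kim has $\gamma=0.1$, $\sigma_1=0.59$ and $\operatorname{pr}(\delta_1=0)\approx0.95$. The formula gives $-0.033$, and their Table 2 reports $-0.031$. That bias therefore does not disappear as the sample grows.

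### 5.2. Gain in efficiency

Consider model S with no covariates, $\alpha_1=\alpha_2=\gamma=0$, $Y_1\sim N(0,1)$ and $Y_2=Y_1^2+\tau Y_1$, where $\tau\ne0$. Conditions (C1) and (C2) hold for a small $\Phi$. The estimator of $\theta_1$ of Chen and Kim has
$$\psi=2\delta_1Y_1-2Y_1\rho_2/\tau,\qquad E\psi^2=2+2/\tau^2 .$$
Calibrating on $(1,Y_1^2-1)$ instead gives a regular estimator with influence function $2\delta_1Y_1-(Y_1^2-1)\rho_2$, whose variance is $3$. Thus $V^*\le3$ for every $\tau\neq0$, and $E\psi^2/V^*$ is unbounded as $\tau\to0$.

### 5.3. The role of the logistic form

For callback data, Miao et al. (2021) allow an arbitrary odds ratio function. In the latent model, this extension costs every polynomial rate, even when the error distributions are known. The proof uses the oscillating perturbations familiar from deconvolution [Fan (1991)].

**Proposition 5.2.** *Suppose that there are no covariates and that $Y_t=Z+U_t$, where $U_1,U_2$ are independent standard normal variables, independent of $Z$. Let $\pi_t=\Lambda\{\alpha_t+Z+\zeta(Z)\}$, where $\zeta$ and its first $s\ge1$ derivatives are bounded by one. There is $C_s>0$ such that*
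$$\liminf_{n\to\infty}\ \inf_{\tilde\theta}\ \sup\ \operatorname{pr}\{|\tilde\theta-\theta_1|\ge C_s(\log n)^{-s}\}\ge\tfrac12,$$
*where the supremum is over $\alpha_1$, $\alpha_2$, $\zeta$ and the law of $Z$.*

*Proof.* Let $\nu$ be one quarter of the standard normal law, let $M=(8\log n)^{1/2}$, and put
$$o(z)=e^{-z}(1+\varepsilon\cos Mz).$$
We compare $\varepsilon=0$ with $\varepsilon=\tau M^{-s}$. For a small constant $\tau>0$, the function $\zeta=-\log(1+\varepsilon\cos Mz)$ satisfies the bounds. Give $Z$ the law $(1+co)(1+o)\nu$, and let the nonresponse odds be $co$ and $o$. A normalizing constant $c>0$ exists for large $n$, because $\int(1+o)\,d\nu\to(1+e^{1/2})/4<1$.

The complete cases have the same subprobability law for both values of $\varepsilon$. Among dropouts at $\varepsilon=0$, the law of $Z$ given $Y_1$ is normal with variance $1/2$. The perturbation therefore multiplies the dropout subdensity of $Y_1$ by a factor within $e^{-M^2/4}=n^{-2}$ of one. The probability of first-phase nonresponse then changes by at most $n^{-2}$. So the total variation distance between the laws of the two samples is $O(n^{-1})$.

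On the other hand,
$$\theta_1=\int z(1+o)\,d\nu+\Big\{1-\int(1+o)\,d\nu\Big\}\frac{\int z(o+o^2)\,d\nu}{\int(o+o^2)\,d\nu}.$$
For $l=0,1$, and up to errors $O(Me^{-M^2/2})$, the perturbation leaves $\int z^lo\,d\nu$ unchanged and multiplies $\int z^lo^2\,d\nu$ by $1+\varepsilon^2/2$. At $\varepsilon=0$, the normalized measures $o\nu$ and $o^2\nu$ have means $-1$ and $-2$. The two values of $\theta_1$ therefore differ by at least a constant times $\varepsilon^2$, which is of order $(\log n)^{-s}$. Le Cam's two-point inequality completes the proof. ∎

## 6. Concluding remarks

A second contact with the respondents can correct for logistic self-selection on a trait that is never measured exactly. The unknown error distribution enters the weights only through an intercept and the scalar $\omega$, which is why root-$n$ inference needs no deconvolution. The scalar can be recovered from an unbiased first answer or, with no measurement model for that answer, from the covariates of the nonrespondents.

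Two questions remain open. We have not determined the efficiency bound in the submodel L$_0$, where the conditional mean restriction supplies moments that (4.1) does not use. We have also not treated general without-replacement designs for $A$, which the variance formulas of Chen and Kim allow.

## Supplement A. Derivations for Sections 3 and 4

**A basic expansion.** Call $f(O;\eta)$ *admissible* if it is twice continuously differentiable in $\eta$ and if, near the true $\eta$, it and its first two derivatives are bounded by a variable with finite fourth moment.

The functions $\rho_1,\rho_2,G,u$ and their derivatives are sums of polynomially bounded factors multiplied by $1$, $q_2$ or $q_2^2$ and, under S, by $q_1$ or $q_1q_2$. Also, $q_t(\tilde\phi)\le q_t\exp(\|\tilde\phi-\phi\|\,\|h_t\|)$. By (C1), all of them are admissible.

If $f$ is admissible and $\hat\eta-\eta=O_p(n^{-1/2})$, Taylor's theorem and Chebyshev's inequality give
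$$\begin{aligned}
P_nf(\hat\eta)&=P_nf+E(\partial f/\partial\eta')(\hat\eta-\eta)+O_p(n^{-1}),\\
P_n\|f(\hat\eta)-f\|^2&=O_p(n^{-1}).
\end{aligned} \tag{A.1}$$

The functions $Rq^s$ and $Rq^s(Y_2-Y_1)$, and their derivatives in $s$, are admissible with a common envelope for $0\le s\le2$. For either family $f_s$, and for its gradient in $\phi$,
$$\sup_s\|(P_n-E)f_s\|\le\|(P_n-E)f_0\|+\int_0^2\|(P_n-E)\partial_sf_s\|\,ds=O_p(n^{-1/2}).$$
Hence (A.1) holds for these families uniformly in $s$.

**Proof of Theorem 3.2.** The uniform law of large numbers on $\Phi$ and (C2) show that $\hat\phi$ is consistent. With probability tending to one, $\hat\phi$ is interior and the sample Jacobian there is nonsingular. The first-order condition then gives $P_n\{h_1\rho_2(\hat\phi)\}=0$. The mean value theorem gives $\hat\phi-\phi=O_p(n^{-1/2})$, and (A.1) gives
$$\hat\phi-\phi=P_n(J^{-1}h_1\rho_2)+O_p(n^{-1}).$$

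Under S and L, the remaining coordinates of $\hat\eta$ solve linear equations whose coefficients converge at rate $n^{-1/2}$ and whose limiting matrix is nonsingular. They are therefore root-$n$ consistent. The matrix $E(\partial u/\partial\eta')$ is block triangular with nonsingular diagonal blocks. Applying (A.1) to $u$ gives the expansion of $\hat\eta$.

Under L$_0$, the derivation of (3.3) is valid with $q(\tilde\phi)$ in place of $q$, for every $\tilde\phi$ near $\phi$. It gives the ratio $\kappa'(-s\tilde\gamma)$. The denominators $E(Rq^s)$ are bounded away from zero on $[0,2]$. Expanding the sample ratio by (A.1), we obtain, uniformly in $s$,
$$\hat\Delta(s)=\kappa'(-s\hat\gamma)+P_n\chi_s+O_p(n^{-1}).$$
Consequently,
$$\log\hat\omega=2\kappa(-\hat\gamma)-\kappa(-2\hat\gamma)+\gamma P_n\int_0^1(\chi_{s+1}-\chi_s)\,ds+O_p(n^{-1}).$$
The derivative of $2\kappa(-\gamma)-\kappa(-2\gamma)$ in $\gamma$ is $2\{\Delta(2)-\Delta(1)\}$, which gives $\psi_{\log\omega}$. Expanding the sample version of (3.4) and the product $\hat c\hat\omega$ gives $\psi_c$ and $\psi_d$.

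In every model, applying (A.1) to $G$ now gives the expansion of $\hat\theta$. The expansion of $\hat\Delta(0)$ gives that of $\hat\theta_2$ under L$_0$.

Each influence function has mean zero. It is a finite linear combination of admissible functions, plus possibly an integral of such combinations over $s$, so it has a finite fourth moment. Its coefficients are estimated at rate $n^{-1/2}$, uniformly in $s$. The second line of (A.1) therefore gives the assertion about the plug-in versions. ∎

**Proof of Theorem 4.1(i).** Square summability of the $e_{tj}$ gives $\|k\|\le\|m\|+C(|\rho_1|+|\rho_2|)$ with $C$ independent of $K$. Similar bounds hold for the derivatives of $k$. Thus $k$ is admissible with an envelope that does not depend on $K$. In any dimension, $E\|(P_n-E)f\|^2\le E\|f\|^2/n$, so all orders below hold uniformly in $K$.

Let $\xi=k+E(\partial k/\partial\eta')\psi_\eta$. By (A.1) and Theorem 3.2,
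$$P_nk(\hat\eta)=P_n\xi+O_p(n^{-1})=O_p(n^{-1/2}),\qquad P_n\|\hat\xi-\xi\|^2=O_p(n^{-1}).$$
The fourth moments of $\|\xi\|$ and $\psi$ are bounded. Together with the Cauchy–Schwarz inequality, this gives
$$\|P_n\hat\xi\hat\xi'-E\xi\xi'\|+\|P_n\hat\xi\hat\psi-E\xi\psi\|=O_p(n^{-1/2}).$$

The vector $B_n=(E\xi\xi'+\lambda I)^{-1}E\xi\psi$ minimizes $E(\psi-B'\xi)^2+\lambda\|B\|^2$. Comparison with $B=0$ gives $\|B_n\|=O(\lambda^{-1/2})$. Comparison with any fixed, finitely supported $B$ gives $\limsup E(\psi-B_n'\xi)^2\le V^*$. Since $B_n'\xi\in\mathcal N$, Pythagoras' theorem implies that $B_n'\xi\to\Pi\psi$ in $L^2$.

Next,
$$\hat B-B_n=(P_n\hat\xi\hat\xi'+\lambda I)^{-1}\big\{(P_n\hat\xi\hat\psi-E\xi\psi)-(P_n\hat\xi\hat\xi'-E\xi\xi')B_n\big\}.$$
Its norm is $O_p(n^{-1/2}\lambda^{-3/2})=o_p(1)$. It follows that
$$\hat\theta_{\rm opt}-\theta=P_n(\psi-B_n'\xi)+O_p(n^{-1}\lambda^{-1/2})+o_p(n^{-1/2})=P_n\psi^*+o_p(n^{-1/2}).$$
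The last step holds because $B_n'\xi-\Pi\psi$ has mean zero and variance tending to zero.

Finally, write $\|f\|_n^2=P_n\|f\|^2$. Then $\|\hat\psi-\hat B'\hat\xi-\psi^*\|_n$ is at most
$$\|\hat\psi-\psi\|_n+\|\hat B\|\,\|\hat\xi-\xi\|_n+\|\hat B-B_n\|\,\|\xi\|_n+\|B_n'\xi-\Pi\psi\|_n=o_p(1).$$
Hence $\hat V$ converges in probability to $V^*$. ∎

## Supplement B. Proof of Theorem 4.1(ii)

We use the following standard result [van der Vaart (1998), Theorem 25.20 and Lemma 25.23]. Let $\mathcal S$ be a linear space of scores of submodels that are differentiable in quadratic mean. Suppose that the derivative of $\theta$ along a submodel with score $\ell$ is $E(\psi^*\ell)$, and that $\psi^*$ lies in the closure of $\mathcal S$. Then the limiting law of every regular estimator is a convolution with $N(0,E\psi^{*2})$. Moreover, an estimator equal to $\theta+P_n\psi^*+o_p(n^{-1/2})$ is regular. We verify the two hypotheses.

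**Step 1: submodels and derivatives.** Move $(\alpha_1,\alpha_2,\beta,\gamma)$ linearly in $t$, in an arbitrary direction, and set
$$dH_t=\{1+tf_1(T)\}\,dH,\qquad dF_t=\{1+tf_2(U)\}\,dF .$$
Here $f_1$ and $f_2$ are bounded with mean zero, and $E(f_1m)=0$. The second perturbation is absent under S. These submodels are differentiable in quadratic mean. Their observed-data scores are the conditional expectations of the full-data scores given $O$, and they form a linear space $\mathcal S$.

The derivatives of $\log\Lambda$ and $\log(1-\Lambda)$ are bounded by one. Hence the full-data likelihood ratio and its derivative in $t$ are bounded by $C(1+\|T\|)\exp(C|t|\,\|T\|)$. This bound is square integrable for small $t$. That follows from (C1) and, under L, from $|Z|\le|Y_2|+|U|$ and the finiteness of $\kappa$ near zero.

The induced parameter $\eta_t$ is differentiable, with derivative $\dot\eta$ at zero. For admissible $f$, dominated convergence gives
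$$\frac{d}{dt}E_tf(O;\eta_t)\Big|_{t=0}=E(f\ell)+E(\partial f/\partial\eta')\dot\eta. \tag{B.1}$$
Taking $f=u$ gives $\dot\eta=E(\psi_\eta\ell)$. Taking $f=G$ then gives $\dot\theta=E(\psi\ell)$. If $f$ is a linear combination of controls, the left side of (B.1) is zero, so
$$E\{\xi(f)\ell\}=E(f\ell)+E(\partial f/\partial\eta')\dot\eta=0. \tag{B.2}$$
Thus $\mathcal N$ is orthogonal to $\mathcal S$, and $\dot\theta=E(\psi^*\ell)$.

It remains to show that every mean-zero $w(O)\in L^2$ orthogonal to $\mathcal S$ belongs to $\mathcal N$. Since $\psi^*$ is orthogonal to $\mathcal N$, this will place $\psi^*$ in the closure of $\mathcal S$.

**Step 2: the form of $w$.** The linear functional $f_1\mapsto E\{wf_1(T)\}$ on bounded functions vanishes whenever $E(f_1)=0$ and $E(f_1m)=0$. It is therefore a linear combination of these finitely many functionals. Since $E(w)=0$, we obtain $E(w\mid T)=v'm(X)$ for some vector $v$. Put $w_0=w-v'm$.

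On $\{\delta_1=0\}$, the variable $w_0$ is a function of $X$, while $\rho_1=-1$ and $\rho_2=0$. Choose $C_1(X)$ so that $w_0-C_1\rho_1$ vanishes there. On $\{D=1\}$, this difference is a function of $(X,Y_1)$, while $\rho_2=-1$. We can therefore choose $C_2(X,Y_1)$ so that
$$w_0-C_1\rho_1-C_2\rho_2=R\,C_3(X,Y_1,Y_2)$$
for some function $C_3$.

Given $T$, each term on the left is integrable with mean zero. Hence $E(|C_3|\mid T)<\infty$ and $\pi_1\pi_2E(C_3\mid T)=0$. Under S, $C_3$ is a function of $T$, so $C_3=0$. Under L, the same conclusion follows from (C4). Thus
$$w=v'm+C_1(X)\rho_1+C_2(X,Y_1)\rho_2 .$$

**Step 3: approximation by controls.** Let $I_N$ be the indicator of $\{|C_1(X)|\le N\}$. Then $I_Nw_0\to w_0$ in $L^2$. The variable $I_NC_1\rho_1$ is square integrable, and hence so is $I_NC_2\rho_2$.

Thus $I_NC_1\in L^2(\mu_1)$ and $I_NC_2\in L^2(\mu_2)$ for the finite measures
$$\mu_1(\cdot)=E[\rho_1^2\,1\{X\in\cdot\}],\qquad \mu_2(\cdot)=E[\rho_2^2\,1\{(X,Y_1)\in\cdot\}].$$
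By the density of the spans of the $e_{tj}$, there are linear combinations $f^{(N)}$ of controls with $f^{(N)}\to w$ in $L^2$.

**Step 4: the derivative terms vanish.** We first show that every vector occurs as $\dot\eta$ for some submodel. Under S, this holds because $\eta$ is a smooth reparametrization of $(\alpha_1,\alpha_2,\beta,\gamma)$.

Under L with $F$ fixed, the map from $(\alpha_1,\alpha_2,\beta,\gamma)$ to $(\phi,c)$ has a nonsingular derivative. Perturbing $F$ changes $\log\omega$ at the rate
$$E\big[f_2(U)\{2e^{-\gamma U-\kappa(-\gamma)}-e^{-2\gamma U-\kappa(-2\gamma)}\}\big].$$
The expression in braces is a quadratic polynomial in $e^{-\gamma U}$. By (C4), it is not almost surely constant, so the rate is nonzero for some $f_2$. The accompanying change in $a$ can be cancelled by moving $\alpha_1$ and $\alpha_2$ equally, which affects neither $c$ nor $\omega$. Thus $d$ can be moved while $(\phi,c)$ stays fixed to first order, and every vector occurs as $\dot\eta$.

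Choose $\ell_j\in\mathcal S$ for which $\dot\eta$ is the $j$th unit vector. By (B.2),
$$E(\partial f^{(N)}/\partial\eta_j)=-E(f^{(N)}\ell_j)\to-E(w\ell_j)=0 .$$
Therefore $\xi(f^{(N)})\to w$ in $L^2$, and $w\in\mathcal N$. ∎
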